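# A short proof of bootstrap consistency for marked point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Politis, Paparoditis and Romano showed that the circular and block bootstraps consistently estimate the distribution and the variance of the sample mean of a stationary random field observed at the points of an independent homogeneous Poisson process. We give a short, self-contained proof. Its main step is one application of Fatou's lemma to a random quantile function, which couples the bootstrap mean with an exactly normal variable. The windows are convex (rectangular for the circular method) and grow comparably in all directions, and the blocks grow more slowly. We assume a finite positive variance, an integrable covariance, a central limit theorem for integrals of the field, and a mixing condition on pairs of blocks. No moment above the second is needed. We also show that the bootstrap may be centered at the sample mean, provided that empty blocks are assigned the overall mean. This replaces an exact centering identity in the original paper, which is false.

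*AMS subject classifications:* primary 62G09; secondary 62M30, 60G55.

*Keywords and phrases:* Block bootstrap, Mallows metric, Poisson process, quantile coupling, random fields, subsampling.

## 1 Introduction and notation

Let $\{X(t),t\in\mathbb R^d\}$ be a real-valued, jointly measurable, strictly stationary random field with mean $\mu$ and covariance $R(t)=\mathrm{Cov}(X(0),X(t))$, where $0<R(0)<\infty$. Let $N$ be a Poisson process of constant rate $\lambda>0$, independent of $X$. The data are the points of $N$ in a compact convex window $K$, each marked with the value of $X$ there. Writing $|A|$ for volume, a region $A$ provides two estimators of $\mu$,
$$
\tilde X_A=\frac1{\lambda|A|}\int_A X\,dN,\qquad \bar X_A=\frac1{N(A)}\int_A X\,dN .
$$
The symbol $\hat X$ stands for either one. If the window contains no point, we put $\bar X_K=0$.

Politis, Paparoditis and Romano (1997), hereafter PPR, adapted the block resampling of Künsch (1989) and Liu and Singh (1992) to these data. Their Theorems 1–4 assert consistency for two resampling schemes and the two means, under $6+\delta$ moments and polynomial mixing. Their proof bounds the variance of the bootstrap variance by means of moment and covariance inequalities for mixing fields. It then verifies Lyapunov's condition by a second calculation of that kind. For nonuniform sampling designs, see Lahiri and Zhu (2006).

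For strongly mixing time series, Radulović (1996) showed that higher moments are unnecessary. The closest work to ours is Tewes, Politis and Nordman (2019), who treat time series and lattice fields, among other models, in three stages. They show that the subsampling distribution is consistent, then that its variance is consistent (their Theorem 3, through truncated second moments and uniform integrability), and then that its convolution powers are consistent (their Theorem 1). For Poisson sampling, the first stage is due to Politis, Paparoditis and Romano (1998); see also Politis, Romano and Wolf (1999, Theorem 6.3.1). Adapting these three stages is the shortest route to PPR's result that we know from the literature.

We keep the first stage and replace the other two by Lemma 1, which is proved from scratch in two paragraphs. It uses no truncation, uniform integrability or central limit theorem for the resampled blocks. The variance needs no separate argument, since one inequality gives both the variance and the distribution. The tools are classical, and the contribution is the shorter argument. Under conditions (A1)–(A3) below, which are weaker than those of PPR, it covers both schemes and both means at once.

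Three points in PPR's statements need attention. We read an exponent in their Theorem 3 as it appears in their Theorem 1 (Remark 2). The identity $E^*\bar X^*=\bar X_K$ in their Theorem 2 is false, and we prove the asymptotic version that their distributional claim requires (Remark 3). Finally, they do not define the ratio mean of an empty block, and the choice matters for centering (Remark 4).

Section 2 gives the assumptions and two lemmas. Section 3 states the consistency theorem, and Section 4 deals with centering. Section 5 contains some remarks, and all proofs are in Section 6.

## 2 Some background and two lemmas

Distances are taken in the supremum norm $\|\cdot\|$. Let $\mathrm{diam}(A)$ be the side of the largest axis-parallel cube inside $A$, and $\mathrm{Diam}(A)$ the side of the smallest one containing $A$. PPR's mixing coefficient is
$$
\bar\alpha(k;v)=\sup|P(H_1\cap H_2)-P(H_1)P(H_2)|,\qquad H_i\in\sigma(X(t):t\in E_i).
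$$
Here $E_1$ ranges over compact convex sets of volume at most $v$, and $E_2$ over translates of $E_1$ at distance at least $k$ from it. The coefficient is nonincreasing in $k$ and nondecreasing in $v$.

All limits are along a sequence of windows $K$ and numbers $c=c(K)\in(0,1)$. Put $B=cK$ and $D=\mathrm{Diam}(K)$, and let $C$ denote a constant that may change from line to line. We assume the following.

- **(A1)** $\mathrm{diam}(K)\to\infty$, $D=O(\mathrm{diam}(K))$, $c\to0$, and $|B|=c^d|K|\to\infty$.
- **(A2)** $\int|R|<\infty$, and along both $A=K$ and $A=B$,
$$
M(A)\equiv|A|^{-1/2}\int_A(X(t)-\mu)\,dt\Rightarrow\mathcal N\Big(0,\int R\Big).
$$
- **(A3)** $\bar\alpha(\epsilon D;|B|)\to0$ for every $\epsilon>0$.

Note that (A1) gives $\mathrm{diam}(B)\to\infty$, and that (A3) and monotonicity give $\bar\alpha(k;0)\to0$ as $k\to\infty$.

**Remark 1** PPR assume (A1), finiteness of $\int R$, the limit in (A2) whenever $\mathrm{diam}(A)\to\infty$, $E|X(0)|^{6+\delta}<\infty$, and
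$$
\bar\alpha(k;v)\le C(1+v)^\gamma k^{-\beta},\qquad \beta>3d,\quad 0\le\gamma\le\beta/d. \tag{1}
$$
These imply our conditions. Since $|B|\le(cD)^d$, (1) gives
$$
\bar\alpha(\epsilon D;|B|)\le C\epsilon^{-\beta}(D^{-d}+c^d)^{\beta/d}\to0 .
$$
Absolute integrability of $R$ follows from Davydov's (1968) inequality $|R(t)|\le C\,(E X(0)^6)^{1/3}\,\bar\alpha(\|t\|;0)^{2/3}$.

**Remark 2** In our copy of PPR, the bound on $\gamma$ in Theorem 3 appears as $3d$. That theorem is proved by repeating the argument of their Theorem 1, which uses $\gamma\le\beta/d$, so we take $3d$ to be a misprint for $\beta/d$. For larger $\gamma$, our results apply whenever (A3) holds, for instance when $|B|^\gamma=o(D^\beta)$.

The first lemma is the heart of the proof. In it, $\Phi$ is the standard normal distribution function, and a star denotes conditioning on $F$.

**Lemma 1** *Let $\sigma>0$, and let $F$ run through a sequence of random distribution functions such that*

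*(i) $F(x)\xrightarrow{P}\Phi(x/\sigma)$ for every $x$;*

*(ii) $\limsup E\int x^2\,dF(x)\le\sigma^2$.*

*Given $F$, let $W_1,\dots,W_l$ be i.i.d. with law $F$, where $l\ge1$ varies arbitrarily along the sequence. Put $S^*=l^{-1/2}\sum_{i=1}^l(W_i-E^*W_i)$. Then*
$$
E|\mathrm{Var}^*S^*-\sigma^2|\to0,\qquad \sup_x|P^*(S^*\le x)-\Phi(x/\sigma)|\xrightarrow{P}0 .
$$

Its proof couples sums through quantiles, as in Mallows (1972) and Bickel and Freedman (1981). It also uses F. Riesz's theorem that convergence in measure and of norms gives convergence in $L^2$, with the proof by Fatou's lemma (Novinger, 1972). We apply that argument jointly in the data and the quantile level, so only the *expected* second moment has to be controlled.

The second lemma is background. For a bounded Borel set $A$ of positive volume, define
$$
\tilde T(A)=\sqrt{|A|}\,(\tilde X_A-\mu),\qquad \bar T(A)=\sqrt{|A|}\,(\bar X_A-\mu),
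$$
with $\bar T(A)=0$ if $N(A)=0$. Also put
$$
\tilde\sigma^2=\int R+\frac{R(0)+\mu^2}{\lambda},\qquad \bar\sigma^2=\int R+\frac{R(0)}{\lambda}.
$$
Both are positive, since $\int R\ge0$. We write $T$ and $\sigma^2$ for the versions belonging to $\hat X$.

**Lemma 2** *Assume (A1)–(A3). Then $ET(A)=0$ and $ET(A)^2\le C$ for all bounded Borel $A$ with $\lambda|A|\ge1$. Along $A=K$ and $A=B$,*
$$
T(A)\Rightarrow\mathcal N(0,\sigma^2),\qquad ET(A)^2\to\sigma^2 .
$$

This is essentially the theorem of Karr (1986), which PPR quote without proof. They give the variance $\bar\sigma^2$ for both means, which is right only when $\mu=0$; see Garner and Politis (2013) on the correct variance. We therefore include a proof.

The variable $\sqrt{|K|}(\hat X_K-\mu)$ differs from $T(K)$ by at most $|\mu|\sqrt{|K|}\,1\{N(K)=0\}$, which tends to zero in $L^2$. So Lemma 2 gives
$$
\sqrt{|K|}(\hat X_K-\mu)\Rightarrow\mathcal N(0,\sigma^2),\qquad |K|E(\hat X_K-\mu)^2\to\sigma^2,\qquad |K|\mathrm{Var}\,\hat X_K\to\sigma^2. \tag{2}
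$$

## 3 "Circular" and "block" bootstrap

The two schemes of PPR differ only in how a block is drawn.

- In the *circular* scheme, $K=\prod_{j=1}^d[0,K_j]$ is regarded as a torus. The shift $Y$ is uniform on $K$, and $B_y\subset K$ is $B+y$ reduced modulo $K$.
- In the *block* scheme, $K$ is any compact convex set. The shift $Y$ is uniform on $K_{1-c}=\{y:B+y\subset K\}$, and $B_y=B+y$.
- In both schemes, $l=\lfloor c^{-d}\rfloor$ independent copies $Y_1,\dots,Y_l$ of $Y$ are drawn independently of the data, and
$$
\hat X^*=l^{-1}\sum_{i=1}^l\hat X_{B_{Y_i}} .
$$
- The ratio mean of a block containing no point is taken to be $\bar X_K$.

From now on, $P^*$, $E^*$ and $\mathrm{Var}^*$ refer to the shifts, with the data held fixed.

**Theorem 1** *Assume (A1)–(A3). For either scheme and either mean,*
$$
E\left|\frac{\mathrm{Var}^*\hat X^*}{\mathrm{Var}\,\hat X_K}-1\right|\to0
$$
*and*
$$
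\sup_x\Big|P^*\big(\sqrt{|K|}(\hat X^*-E^*\hat X^*)\le x\big)-P\big(\sqrt{|K|}(\hat X_K-\mu)\le x\big)\Big|\xrightarrow{P}0. \tag{3}
$$

By Remark 1, this contains PPR's Theorems 3 and 4. Their Theorems 1 and 2 center the circular bootstrap at the sample mean, which is our next subject.

## 4 Centering at the sample mean

**Theorem 2** *In the circular scheme, $E^*\tilde X^*=\tilde X_K$. Under (A1)–(A3), for either scheme and either mean,*
$$
\sqrt{|K|}\,(E^*\hat X^*-\hat X_K)\xrightarrow{P}0 .
$$

**Corollary 1** *Under (A1)–(A3), for either scheme and either mean, (3) holds with $\hat X_K$ in place of $E^*\hat X^*$. Moreover,*
$$
\sup_x\left|P^*\left(\frac{\hat X^*-\hat X_K}{\sqrt{\mathrm{Var}^*\hat X^*}}\le x\right)-P\left(\frac{\hat X_K-\mu}{\sqrt{\mathrm{Var}\,\hat X_K}}\le x\right)\right|\xrightarrow{P}0 .
$$

Together with Theorem 1, these results give PPR's Theorems 1 and 2 and both of their corollaries, except for the identity refuted in the next remark.

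**Remark 3** In general $E^*\bar X^*\ne\bar X_K$ for the circular scheme. Take $K=[0,10]$ and $c=1/2$, with points at $1,5,7$. No block is empty, and
$$
E^*\bar X^*=0.4\,X(1)+0.3\,X(5)+0.3\,X(7).
$$
The weights depend continuously on the points. So the identity fails with positive probability, for example when $X$ is an Ornstein–Uhlenbeck process.

**Remark 4** Suppose that empty blocks are assigned $0$ instead of $\bar X_K$. Theorem 1 remains true, but
$$
\sqrt{|K|}(E^*\bar X^*-\bar X_K)=-\mu\sqrt{|K|}\,e^{-\lambda|B|}+o_P(1).
$$
Centering at $\bar X_K$ then fails if $\mu\neq0$ and the blocks grow slowly enough. This is the reason for our convention.

## 5 Concluding remarks

- Mixing enters only through the defining inequality for two events. This is why no covariance inequality and no higher moment is needed.
- Lemma 1 does not require $l\to\infty$. Thus (3) holds for any number $l\ge1$ of blocks, once $\sqrt{|K|}$ is replaced by $\sqrt{l|B|}$ on the bootstrap side.
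- The results are of first order. They say nothing about the higher-order accuracy conjectured by PPR, or about the best choice of $c$.

## 6 Technical proofs

**Proof of Lemma 1.** For $0<u<1$, let $Q(u)=\inf\{x:F(x)\ge u\}$ and $q(u)=\sigma\Phi^{-1}(u)$. We have $Q(u)\le x$ if and only if $F(x)\ge u$. Hence (i), applied at $x=q(u)\pm\epsilon$, shows that $Q(u)\to q(u)$ in probability for every $u$. Fatou's lemma then gives $\liminf E\int_0^1(Q+q)^2du\ge4\sigma^2$. Put $\Delta^2=\int_0^1(Q-q)^2du$. Since $\int_0^1Q^2du=\int x^2dF$, condition (ii) yields
$$
E\Delta^2=2E\int_0^1Q^2\,du+2\sigma^2-E\int_0^1(Q+q)^2\,du\longrightarrow0 .
$$

Realize $W_i$ as $Q(U_i)$, where the $U_i$ are i.i.d. uniform on $(0,1)$ and independent of $F$. Given $F$, the variable $G=l^{-1/2}\sum_i q(U_i)$ is exactly $\mathcal N(0,\sigma^2)$. Also, $S^*-G$ is $l^{-1/2}$ times the centered sum of the i.i.d. variables $(Q-q)(U_i)$. Therefore
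$$
E^*(S^*-G)^2\le\Delta^2 .
$$
By the triangle inequality and Chebyshev's inequality, for every $\epsilon>0$,
$$
\big|\sqrt{\mathrm{Var}^*S^*}-\sigma\big|\le\Delta,\qquad \sup_x|P^*(S^*\le x)-\Phi(x/\sigma)|\le\frac{\Delta^2}{\epsilon^2}+\frac{\epsilon}{\sigma}.
$$
Both conclusions follow. ∎

**Proof of Lemma 2.** Let $g$ be a bounded Borel function with bounded support. Conditioning on $X$ shows that $\lambda^{-1}\int gX\,dN$ has mean $\mu\int g$ and variance
$$
\iint g(s)g(t)R(s-t)\,ds\,dt+\frac{EX(0)^2}{\lambda}\int g^2\le C\int g^2, \tag{4}
$$
where we used $2|g(s)g(t)|\le g(s)^2+g(t)^2$. The choice $g=|A|^{-1/2}1_A$ gives $E\tilde T(A)=0$ and $E\tilde T(A)^2\le C$. For this choice, the double integral equals $\int R(h)\,|A\cap(A+h)|\,|A|^{-1}dh$.

Now let $A=K$ or $A=B$. Translating if necessary, suppose that $A\supset[-r,r]^d$ with $r\to\infty$. By convexity, $A\cap(A+h)\supset(1-\|h\|/r)A$ when $\|h\|\le r$. Dominated convergence gives $E\tilde T(A)^2\to\tilde\sigma^2$.

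Fix $u\in\mathbb R$ and put $v=u/(\lambda\sqrt{|A|})$. The Poisson formula $E\exp(i\int f\,dN)=\exp(\lambda\int(e^{if}-1)\,dt)$ gives
$$
E\big[e^{iu\tilde T(A)}\mid X\big]=e^{iuM(A)+J},\qquad J=\lambda\int_A\big(e^{ivX(t)}-1-ivX(t)\big)\,dt .
$$
With $V=|A|^{-1}\int_AX(t)^2dt$, Taylor's formula yields
$$
E\Big|J+\frac{u^2}{2\lambda}V\Big|\le\frac{u^2}{\lambda}\,E\big[X(0)^2\min(1,|vX(0)|)\big]\to0 .
$$
Write $V=\int_0^\infty V_s\,ds$, where $V_s=|A|^{-1}\int_A1\{X(t)^2>s\}\,dt$. For every $k>0$ we have $\mathrm{Var}\,V_s\le(2k)^d/|A|+\bar\alpha(k;0)$. So $E|V_s-EV_s|$ tends to zero, and it is dominated by the integrable function $2P(X(0)^2>s)$. Hence $V\to EX(0)^2$ in $L^1$, and $J\to-u^2EX(0)^2/(2\lambda)$ in probability. Since $|e^J|\le1$, (A2) gives $Ee^{iu\tilde T(A)}\to e^{-u^2\tilde\sigma^2/2}$. This settles $\tilde T$.

For $\bar T$, let
$$
L(A)=\lambda^{-1}|A|^{-1/2}\int_A(X-\mu)\,dN,\qquad Z(A)=\bar T(A)-L(A).
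$$
The statistic $L$ is $\tilde T$ for the centered field, so it satisfies the lemma with variance $\bar\sigma^2$. With $n=N(A)$ and $m=\lambda|A|\ge1$, we have $Z(A)=(1-n/m)\bar T(A)$. Given $n\ge1$, the points are i.i.d. uniform on $A$. Hence $\bar T(A)$ has mean zero, and
$$
E[\bar T(A)^2\mid n]\le\frac{|A|R(0)}{n}+\int|R|\le C\Big(\frac m{n+1}+1\Big).
$$
For $f\ge0$, the Poisson law satisfies $E[f(n)\,m/(n+1)]=E[f(n-1);\,n\ge1]$. It follows that
$$
EZ(A)^2\le\frac{C}{m^2}\big\{E(n-1-m)^2+E(n-m)^2\big\}\le\frac{C}{|A|}. \tag{5}
$$
So the conclusions pass from $L$ to $\bar T$. ∎

**Proof of Theorem 1.** Since $cK+(1-c)K=K$, we have $K_{1-c}\supset(1-c)K$. This has two consequences in either scheme. First, $B_Y$ is the ordinary translate $B+Y$ except with probability at most $1-(1-c)^d\le dc$. Second, $Y$ has density at most $(1-c)^{-d}|K|^{-1}=O(D^{-d})$. So for an independent copy $Y'$,
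$$
P^*(\|Y-Y'\|\le rD)\le Cr^d\qquad(r>0). \tag{6}
$$
In the circular scheme, (6) also holds for the distance on the torus.

We verify the hypotheses of Lemma 1 for $F(x)=P^*(T(B_Y)\le x)$. By stationarity, $T(B+y)$ has the law of $T(B)$. Lemma 2 therefore gives
$$
EF(x)=P(T(B)\le x)+O(c)\to\Phi(x/\sigma),\qquad E\int x^2dF=ET(B)^2+O(c)\to\sigma^2 .
$$
It remains to show that $\mathrm{Var}\,F(x)\to0$. We use the usual subsampling bound (Politis and Romano, 1994), conditioning on $N$ as PPR do.

Let $I(y)=1\{T(B_y)\le x\}$, fix $\epsilon>0$, and suppose that $c\le\epsilon$. If $B_y$ and $B_{y'}$ are ordinary translates and $\|y-y'\|>2\epsilon D$, then the two blocks are at least $\epsilon D$ apart. Given $N$, the variables $I(y)$ and $I(y')$ are indicators of events determined by $X$ on these blocks. So their conditional covariance is at most $\bar\alpha(\epsilon D;|B|)$. Their conditional means depend on $N$ in disjoint sets, and are therefore independent. Hence $\mathrm{Cov}(I(y),I(y'))\le\bar\alpha(\epsilon D;|B|)$.

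Bound the covariance by $1$ for all other pairs, and average over $(y,y')$ using (6). This gives
$$
\mathrm{Var}\,F(x)\le\bar\alpha(\epsilon D;|B|)+2dc+C\epsilon^d .
$$
By (A3), and since $\epsilon$ is arbitrary, $\mathrm{Var}\,F(x)\to0$. Thus $F$ satisfies (i) and (ii).

The variable actually resampled is $W=\sqrt{|B|}(\hat X_{B_Y}-\mu)$. For $\tilde X$ it equals $T(B_Y)$. For $\bar X$,
$$
W=\bar T(B_Y)+\sqrt{|B|}\,(\bar X_K-\mu)\,1\{N(B_Y)=0\}. \tag{7}
$$
The last term changes $F(x)$ by at most $P^*(N(B_Y)=0)$, whose mean is $e^{-\lambda|B|}$. It adds at most $|B|E(\bar X_K-\mu)^2$ to the expected second moment, and this is $O(c^d)$ by (2). So Lemma 1 applies to the conditional law of $W$ in both cases.

Finally,
$$
\sqrt{|K|}(\hat X^*-E^*\hat X^*)=(lc^d)^{-1/2}S^*,\qquad lc^d\to1 .
$$
The theorem follows from Lemma 1 and (2), because convergence of distribution functions to a continuous limit is uniform. ∎

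**Proof of Theorem 2.** Let $w(t)=c^{-d}P^*(t\in B_Y)$ for $t\in K$. Then $\int_Kw=|K|$, and the density bound above gives $0\le w\le(1-c)^{-d}$. By Fubini's theorem,
$$
\sqrt{|K|}\,(E^*\tilde X^*-\tilde X_K)=\lambda^{-1}|K|^{-1/2}\int_K(w-1)X\,dN .
$$
In the circular scheme $w\equiv1$, so this vanishes. In either scheme it has mean zero, and by (4) its variance is at most
$$
C|K|^{-1}\int_K(w-1)^2=C\Big(|K|^{-1}\int_Kw^2-1\Big)\le C\{(1-c)^{-d}-1\}\to0 .
$$

For the ratio mean, (7) gives
$$
\sqrt{|K|}(E^*\bar X^*-\mu)=c^{-d/2}E^*L(B_Y)+H+\sqrt{|K|}(\bar X_K-\mu)\,P^*(N(B_Y)=0), \tag{8}
$$
where $H=c^{-d/2}E^*Z(B_Y)$. By the preceding paragraph, applied to $X-\mu$, the first term is $L(K)+o_P(1)$. By (5), this is $\sqrt{|K|}(\bar X_K-\mu)+o_P(1)$. The last term of (8) is $o_P(1)$ by (2). It remains to show that $H\to0$, for which we condition on $X$.

Given their number, the points in $A$ are uniform. Hence $E[\bar T(A)\mid X]=(1-e^{-\lambda|A|})M(A)$, while $E[L(A)\mid X]=M(A)$. Therefore
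$$
E[H\mid X]=-e^{-\lambda|B|}\,|K|^{-1/2}\int_Kw(t)(X(t)-\mu)\,dt ,
$$
which tends to zero in $L^2$, since $w$ is bounded and $\int|R|<\infty$.

Given $X$, the values of $Z$ on disjoint blocks are independent. Two blocks can meet only if their shifts are within $cD$, measured on the torus in the circular scheme. By (6), this has probability at most $Cc^d$. The Cauchy–Schwarz inequality and (5) now give
$$
E\,\mathrm{Var}(H\mid X)\le c^{-d}\cdot Cc^d\cdot\sup_yEZ(B_y)^2\le C/|B|\to0 .
$$
Thus $H\to0$ in $L^2$. ∎

**Proof of Corollary 1.** The proof of Theorem 1 shows that the bootstrap distribution function in (3) converges to $\Phi(x/\sigma)$, uniformly in $x$, in probability. A data-dependent shift of size $o_P(1)$ does not change this limit, so Theorem 2 gives the first claim. For the second, note that $|K|\mathrm{Var}^*\hat X^*\xrightarrow{P}\sigma^2$ and $|K|\mathrm{Var}\,\hat X_K\to\sigma^2$. Hence both standardized distribution functions converge uniformly to $\Phi$, the bootstrap one in probability. ∎

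**Proof of Remark 4.** With the zero convention, the last term of (7) becomes $-\mu\sqrt{|B|}\,1\{N(B_Y)=0\}$. Its second moment is $\mu^2|B|e^{-\lambda|B|}\to0$, so the proof of Theorem 1 goes through. The last term of (8) becomes $-\mu\sqrt{|K|}\,P^*(N(B_Y)=0)$, which has mean $-\mu\sqrt{|K|}e^{-\lambda|B|}$. Counts in disjoint blocks are independent, so by (6) its variance is at most $C\mu^2|K|c^de^{-\lambda|B|}=C\mu^2|B|e^{-\lambda|B|}\to0$. ∎
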